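# High Probability Guarantees in Repeated Games at a Finite Horizon: Second- and Third-Order Terms for Regular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delgosha, Gohari and Akbarpour determined the supremum $v^*$ of the payoffs that a player can secure with probability tending to one in a finite zero-sum repeated game with incomplete information and observed actions. We study the largest payoff $v_n(\epsilon)$ that she can secure in $n$ stages with probability $1-\epsilon$. For all payoff tables outside a proper algebraic set, we give explicit constants $V$ and $p_*$ such that
$$v_n(\epsilon)=v^*+\sqrt{V/n}\;\Phi^{-1}(\epsilon/p_*)+O(\log n/n),\qquad 0<\epsilon<p_* .$$
In these games she can secure strictly more than $v^*$ when $\epsilon>p_*$. If in addition $V>0$ and the least favourable average table has unique optimal strategies, the remainder equals $\kappa\log n/n+O(1/n)$ with an explicit $\kappa$. None of the constants depends on the opponent's information. An application to an adversarial erasure channel is given.

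## 1 Introduction

The classical theory of repeated games with incomplete information evaluates a strategy by its expected payoff [2, 3]. Delgosha, Gohari and Akbarpour [1] proposed to ask instead for a payoff that is reached with probability tending to one, and they found the best such payoff $v^*$. Their theorem concerns the limit in which the number of stages grows and the tolerated risk vanishes.

This paper keeps track of both parameters. *How much can a player secure in $n$ stages if she accepts a failure probability $\epsilon$?*

A two-state game, which is also Example 1 of [1], shows the form of the answer. Alice chooses a row, Bob chooses a column, and Alice's payoffs in the two states are
$$g_0=\begin{pmatrix}-1&0\\0&0\end{pmatrix},\qquad g_1=\begin{pmatrix}0&0\\0&-1\end{pmatrix}.\tag{1}$$
State $0$ has probability $p\le 1/2$, and Alice is not told the state. Here $v^*=-1/4$. Under uniform play the stage payoff has variance $3/16$, which suggests a correction $\sqrt{3/(16n)}\,\Phi^{-1}(\epsilon)$. In fact, for $0<\epsilon<p$,
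$$v_n(\epsilon)=-\frac14+\frac{\Phi^{-1}(\epsilon/p)}{4\sqrt n}-\frac{\log n}{8n}+O\Big(\frac1n\Big),\tag{2}$$
whether or not Bob knows the state.

Three effects are visible in (2). Alice can move surplus between the totals she would earn in the two states, so only their average fluctuates, and the variance drops to $1/16$. When this average falls short, she can put the whole deficit on the less likely state, which turns $\epsilon$ into $\epsilon/p$. Finally, keeping the two totals balanced costs about $1/(8m)$ when $m$ stages remain, and these costs add up to the logarithm.

**Motivation from information theory:** Expansions like (2) describe the best code size at a finite blocklength [10, 11]. In [1] the high probability criterion was motivated by an erasure channel whose erasures are produced by a repeated game. Our result gives a finite-blocklength expansion for that channel.

**Our contribution:** We call a game regular if it satisfies two nondegeneracy conditions, which hold for almost all payoff tables. For regular games, with any prior and any side information on both sides, we find:

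- the threshold $p_*$ below which tolerating failure does not raise the limit $v^*$;
- below this threshold, the term of order $n^{-1/2}$, with remainder $O(\log n/n)$;
- the coefficient of $\log n/n$, with remainder $O(1/n)$, if the variance is positive and a certain matrix game has unique optimal strategies.

In the last case the best total payoff is determined up to an additive constant. The theorem of [1] follows, for all games, by continuity. We do not obtain the second-order term for non-regular games, or the limit of $v_n(\epsilon)$ for $\epsilon\ge p_*$.

**Related work:** The closest work is [1]. Securing a payoff in all states at once means approaching an orthant, so Blackwell's theorem [4] gives $v_n(\epsilon)\ge v^*-O(n^{-1/2})$. Perchet and Mannor [5] study when the expected distance to a target decays faster.

For expected payoffs, Zamir [6] found error terms of orders $n^{-1/2}$ and $\log n/n$. Mertens and Zamir [7] and De Meyer [8] connected the former with the normal law. There the normal law arises from the revelation of information, whereas Bob uses no information in our converse. Tail-measurable payoffs in infinitely repeated games are treated in [9]. In channel coding, a rescaling of $\epsilon$ by a state probability occurs for mixed channels [12], and control of the variance through feedback is studied in [13].

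Our proofs use several known devices:

- a regularized potential for approachability, in the spirit of [14];
- Lindeberg's method for martingales, where a logarithmic loss is known from Bolthausen [15];
- comparison with sub- and supersolutions, as for monotone schemes [16];
- the function $\varphi\circ\Phi^{-1}$, which appears in [7].

**Organization:** Section 2 sets up the problem, and Section 3 recalls the results we rely on. Section 4 states and proves the main theorem. Section 5 treats the erasure channel.

### 1.1 Notation

We write $\Delta(\mathcal X)$ for the set of distributions on a finite set $\mathcal X$. A *table* is a real matrix indexed by the two players' actions. Products and functions of tables are taken entrywise, and numbers are regarded as constant tables. The expectation of a table $G$ under mixed actions $x,y$ is $G(x,y)$, and $\operatorname{val}G=\max_x\min_yG(x,y)$.

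The standard normal distribution function and density are $\Phi$ and $\varphi$. We often use $\Phi(-\sqrt{2L})\le e^{-L}$. The norm $|\cdot|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\log$ is natural. The constant $C$ depends on the game and may change from line to line.

## 2 Definition and Problem Statement

The model is that of [1]. The state set $\mathcal S$ and the action sets $\mathcal A,\mathcal B$ are finite, and each state $s$ has a table $g_s$. A state $S$ is drawn once from a distribution $p$ with full support. Alice learns $\mathscr T_A(S)$ and Bob learns $\mathscr T_B(S)$, for given functions $\mathscr T_A,\mathscr T_B$.

At stage $i$ the players simultaneously choose $A_i$ and $B_i$, and both actions are then announced. Payoffs are not observed. Alice's average payoff is
$$\sigma_n=\frac1n\sum_{i=1}^ng_S(A_i,B_i).$$

**Definition 1.** Let $\alpha$ and $\beta$ range over the behavioural strategies of Alice and Bob. For $0<\epsilon<1$ put
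$$\operatorname{err}_n(v)=\min_\alpha\max_\beta\mathbb P(\sigma_n<v),\qquad v_n(\epsilon)=\sup\{v:\operatorname{err}_n(v)\le\epsilon\}.$$

The minimum and maximum commute, by the minimax theorem and Kuhn's theorem. So this definition covers both the strong and the weak guarantees of [1].

We call the level sets of $\mathscr T_A$ *cells*. For a real vector $q$ indexed by states, let $g_q=\sum_sq_sg_s$ and $u(q)=\operatorname{val}g_q$. Define
$$v^*=v^*(g)=\min_{\mathcal D\text{ a cell}}\ \min_{q\in\Delta(\mathcal D)}u(q).$$

As a function of the array $g=(g_s(a,b))$, $v^*$ is nondecreasing and commutes with adding a constant. Its gradient, where it exists, is therefore a distribution on $\mathcal S\times\mathcal A\times\mathcal B$. Let $q^*,x^*,y^*$ be the three marginals of the gradient, with supports $T,I,J$. Lemma 1 will show that $q^*$ is the unique minimizer above and that $x^*,y^*$ are optimal in $g_{q^*}$. Put
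$$\langle G\rangle=G(x^*,y^*),\qquad \xi=g_{q^*}-v^*,\qquad V=\langle\xi^2\rangle,\qquad p_*=\min_{s\in T}p(s).$$

**Definition 2.** The game is *regular* if both of the following hold.

- **(R1)** On a neighbourhood of $g$, the function $v^*$ is $C^3$ and the supports $T,I,J$ are constant.
- **(R2)** Either $V=0$, or no entry of $\xi$ is zero.

Regularity does not involve $p$ or $\mathscr T_B$.

## 3 Review of results for the vanishing error regime and for matrix games

The result we sharpen is the following.

**Theorem 1** ([1, Theorem 2]). *For every game, $\sup\{v:\operatorname{err}_n(v)\to0\}=v^*$.*

Our proof does not use it. We use two standard groups of facts.

First, a semialgebraic function on $\mathbb R^N$ is $C^3$ outside a closed semialgebraic set of dimension less than $N$, and its derivatives are semialgebraic. A semialgebraic set of dimension less than $N$ lies in a proper algebraic set. See [17].

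Second, suppose that a table $\xi$ of value $0$ has a unique optimal strategy for each player, say $x^*$ and $y^*$, with supports $I$ and $J$. By [18]:

- $|I|=|J|$, and every action outside these supports is a strictly inferior reply;
- for every $f\in\mathbb R^I$, the system $\xi_{IJ}\,y=f+v\mathbf 1$, $\mathbf 1\cdot y=0$ has a unique solution $(y,v)$.

Write $y=\Xi f$ for this solution. It follows that near $\xi$ the optimal strategies remain unique, and that they and the value are analytic functions of the table. Solving the equalizing equations gives
$$\operatorname{val}(\xi+E)=\langle E\rangle+\tfrac12[E,E]+O(|E|^3),\qquad [E,E]=-2\,x^{*\top}E_{IJ}\,\Xi\,E_{IJ}\,y^*.\tag{3}$$
We write $[\cdot,\cdot]$ for the associated symmetric bilinear form. The value is positively homogeneous and commutes with adding constants, so
$$[\xi,\cdot]=[1,\cdot]=0.\tag{4}$$

## 4 Guaranteeing with a Fixed Probability

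Fix $s_*\in T$ with $p(s_*)=p_*$. When $V>0$ and $g_{q^*}$ has unique optimal strategies, define for $s,s'\in T\setminus\{s_*\}$
$$\rho_s=\langle\xi\,(g_s-g_{s_*})\rangle/V,\qquad \psi_s=g_s-g_{s_*}-\rho_s\xi,$$
$$\Sigma_{ss'}=\langle\psi_s\psi_{s'}\rangle,\qquad H_{ss'}=[\psi_s,\psi_{s'}],\qquad k_s=[\psi_s,\xi^2].$$
By (4), $H$ is the Hessian of $u$ on $\Delta(T)$ at $q^*$. It is positive definite in a regular game, by Lemma 4 below. Set
$$\kappa=\frac{[\xi^2,\xi^2]-k^\top H^{-1}k}{8V}-\frac12\operatorname{tr}(H^{-1}\Sigma).\tag{5}$$
If $|T|=1$, the terms containing $H$ are absent.

**Theorem 2.** *The arrays $g$ that are not regular lie in a proper algebraic set. For every regular game the following hold, with implied constants depending on the game and on $\epsilon$.*

*(a) If $0<\epsilon<p_*$, then*
$$v_n(\epsilon)=v^*+\sqrt{\frac Vn}\,\Phi^{-1}\Big(\frac{\epsilon}{p_*}\Big)+O\Big(\frac{\log n}n\Big).$$

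*(b) If in addition $V>0$ and each player has a unique optimal strategy in $g_{q^*}$, then*
$$v_n(\epsilon)=v^*+\sqrt{\frac Vn}\,\Phi^{-1}\Big(\frac{\epsilon}{p_*}\Big)+\kappa\,\frac{\log n}n+O\Big(\frac1n\Big).$$

*(c) If $p_*<\epsilon<1$, then $\liminf_nv_n(\epsilon)>v^*$.*

**Example 1.** In the game (1), $u(q)=-q_0q_1$. Its minimum at $q^*=(\frac12,\frac12)$ is unique and nondegenerate, and the unique optimal strategies in $g_{q^*}$ are uniform. The implicit function theorem gives (R1). The entries of $\xi$ are $\pm\frac14$, so (R2) holds, $V=\frac1{16}$, and $\xi^2$ is constant. Also $\psi=\pm\operatorname{diag}(1,-1)$, $\Sigma=\frac12$ and $H=2$. Hence $\kappa=-\frac18$, which proves (2). In particular, the order of the remainder in (a) cannot be improved in general.

**Example 2.** The logarithm can occur with a single state. For the table $\operatorname{diag}(1,2)$ we have $x^*=y^*=(\frac23,\frac13)$, $V=\frac49$ and $[\xi^2,\xi^2]=-\frac8{27}$, so $\kappa=-\frac1{12}$. For its negative, $\kappa=\frac1{12}$.

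**Remark 1.** Both $v^*$ and $v_n(\epsilon)$ are $1$-Lipschitz in $g$ for the maximum norm, and regular games are dense. So (a) implies that $v_n(\epsilon)\to v^*$ for *every* game and every $0<\epsilon<\min_sp(s)$. This contains Theorem 1.

We prove (a) and (c) in Section 4.1 and (b) in Section 4.2, after some lemmas. The first two concern the tables alone.

**Lemma 1.** *Suppose that $v^*$ is differentiable at $g$. Then its gradient is $q^*\otimes x^*\otimes y^*$, the minimizer in the definition of $v^*$ is unique and equals $q^*$, and $x^*,y^*$ are optimal in $g_{q^*}$. Moreover $\langle g_s\rangle\ge v^*$ for every $s$ in the cell containing $T$, with equality on $T$.*

*Proof.* Let $q$ be any minimizer and let $y$ be optimal for Bob in $g_q$. The convex function $g'\mapsto\max_ag'_q(a,y)$ dominates $v^*(g')$, with equality at $g$. Hence $\nabla v^*(g)$ is one of its subgradients, so it equals $q\otimes x\otimes y$ for some best reply $x$ to $y$. Taking marginals gives $(q,x,y)=(q^*,x^*,y^*)$.

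In every table, replace column $b$ by a convex combination of columns $b$ and $b'$. This restricts Bob, so it cannot lower $v^*$. Differentiating gives
$$y^*(b)\,\big(g_{q^*}(x^*,b')-g_{q^*}(x^*,b)\big)\ge0.$$
Thus $y^*$ is a best reply to $x^*$, and $x^*$ is optimal. The same operation on two states of one cell proves the last assertion. ∎

**Lemma 2.** *The non-regular arrays lie in a proper algebraic set.*

*Proof.* The function $v^*$ is semialgebraic, and $T,I,J$ are determined by the signs of its partial derivatives. So (R1) holds outside a semialgebraic set of lower dimension.

Now consider the arrays satisfying (R1) with given supports, with $V>0$, and with $\xi(a_0,b_0)=0$ for a given pair $(a_0,b_0)$. Neither $x^*$ nor $y^*$ is pure, since otherwise $\xi$ would vanish on $I\times J$.

The data $(v^*,q^*,x^*,y^*)$ range over a set of dimension at most $N=|T|+|I|+|J|-2$. Given these data, Lemma 1 imposes the linear equations
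$$g_s(x^*,y^*)=g_{q^*}(a,y^*)=g_{q^*}(x^*,b)=v^*\qquad(s\in T,\ a\in I,\ b\in J).$$
These have rank $N$, as one sees by splitting each tensor factor into the line through $q^*$, $x^*$ or $y^*$ and the vectors of sum zero.

The equation $g_{q^*}(a_0,b_0)=v^*$ is independent of them. Indeed, it is the only one with a nonzero component in the product of the two zero-sum action spaces. The arrays under consideration therefore form a semialgebraic set of codimension at least one. ∎

From now on the game is regular, and we subtract a constant so that $v^*=0$. Let $\mathcal C$ be the cell containing $T$.

For a target $v=t/n$, the *position* is the vector $z$ whose coordinate $z_s$ is $-t$ plus the sum of $g_s(A_i,B_i)$ over the stages played so far. Both players can compute it. A state $s$ is *lost* if $z_s<0$ at the end. Thus $\sigma_n<v$ exactly when the true state is lost. We also consider plays starting from an arbitrary position.

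Since the minimizer $q^*$ is unique, there is $\delta>0$ such that $u\ge2\delta$ on $\Delta(\mathcal D)$ whenever $\mathcal D$ is $\mathcal C\setminus\{s_*\}$ or a cell other than $\mathcal C$.

**Lemma 3.** *There is $\theta>0$ with the following property. For each such $\mathcal D$, from position $z$ with $m$ stages left, Alice can ensure that the probability of losing some state of $\mathcal D$ is at most $\sum_{s\in\mathcal D}e^{-\theta(z_s+\delta m)}$.*

*Proof.* She plays optimally in $g_q$, where $q_s$ is proportional to $e^{-\theta z_s}$ on $\mathcal D$. In one stage the stated sum is multiplied, in expectation, by at most $1-\theta\delta+C\theta^2$. This is at most $1$ for small $\theta$. At the end the sum exceeds $1$ if a state of $\mathcal D$ is lost. ∎

We can now remove the side information from the problem. Suppose that Alice has a strategy under which, whatever Bob does, some state of $\mathcal C$ is lost with probability at most $\pi_1$, and some state of $\mathcal C\setminus\{s_*\}$ is lost with probability at most $\pi_2$. Let her use Lemma 3 in the other cells. Conditioning on the state gives
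$$\operatorname{err}_n(t/n)\le p_*\pi_1+\pi_2+|\mathcal S|\,e^{-\theta(\delta n-t)}.\tag{6}$$

Suppose instead that Bob, ignoring his side information, can force the loss of some state of $T$ with probability at least $\pi$. The law of the actions is then the same in all states of $T$, so
$$\operatorname{err}_n(t/n)\ge p_*\pi.\tag{7}$$

**Lemma 4.** *There are $c\in(0,\delta/4]$ and a vector $\eta$ of sum zero, supported in $T$, such that for $|\mu|\le1$ and $q\in\Delta(\mathcal C)$,*
$$\operatorname{val}\big(g_q-\tfrac\mu2(\xi^2-V)\big)\ge2c|q-q^*|^2-C\mu^2,\tag{8}$$
$$\operatorname{val}\big(\xi-\tfrac\mu2(\xi^2-V-g_\eta)\big)\le C\mu^2.\tag{9}$$
*If $V=0$, both hold for small $|\mu|$ with $C=0$ and $\eta=0$.*

*Proof.* It suffices to treat small $|\mu|$, since $C$ can be enlarged. Let $g^{\mu,\zeta}_s=g_s-\frac\mu2(\xi^2-V)+\zeta_s$, where the $\zeta_s$ are numbers. By Lemma 1 and (R1),
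$$v^*(g^{\mu,\zeta})=q^*\cdot\zeta+O(\mu^2+|\zeta|^2).$$
This quantity is at most $q\cdot\zeta$ plus the left side of (8). Taking $\zeta=-4c(q-q^*)$ with $c$ small proves (8).

The minimizer for $g^{\mu,0}$ is a marginal of the gradient. So it is supported in $T$ and has the form $q^*+\frac\mu2\eta+O(\mu^2)$. Since $v^*(g^{\mu,0})=O(\mu^2)$, we obtain (9).

If $V=0$, then $\xi^2$ vanishes on $I\times J$. As the supports are locally constant, $v^*(g^{\mu,\zeta})$ does not depend on $\mu$ near the origin. Neither does its gradient in $\zeta$, which is the minimizer. This gives the last assertion. ∎

The next lemma lets Alice follow one number instead of the whole position. Put
$$N_j(z)=\min_{q\in\Delta(\mathcal C)}\big\{q\cdot z+c(j+1)|q-q^*|^2\big\},\qquad \|z\|^2=\sum_{s\in T}z_s^2+\sum_{s\in\mathcal C\setminus T}\min(z_s,0)^2.$$
Since $(q-q^*)\cdot z\ge-|q-q^*|\,\|z\|$, we have
$$0\le q^*\cdot z-N_m(z)\le C\|z\|^2/m.\tag{10}$$
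With $j$ stages left, let $q$ be the minimizer defining $N_j(z)$. We call $d=g_q-c|q-q^*|^2$ the *score table* of that stage.

**Lemma 5.** *Start from $z^0$ with $m\ge2$ stages left. When $j$ stages are left, let $z$ be the position and let $W$ be $N_m(z^0)$ plus the sum of the realized scores. Then*
$$\min_{s\in\mathcal C}z_s\ge W-\delta j/2-C\log m.$$

*Proof.* Let $q$ be the minimizer for $N_j(z)$. By strong convexity, every $q'\in\Delta(\mathcal C)$ satisfies
$$q'\cdot z+c(j+1)|q'-q^*|^2\ge N_j(z)+c(j+1)|q'-q|^2.$$
Also $g_{q'}-c|q'-q^*|^2\ge d-C|q'-q|$. Add these inequalities and minimize over $q'$. For the next position $z'$ this gives
$$N_{j-1}(z')\ge N_j(z)+d-C/(j+1).$$
Sum over the stages, and use $N_j(z)\le\min_sz_s+2c(j+1)$ and $2c\le\delta/2$. ∎

The last two preliminary lemmas compare one stage of play with the heat equation.

**Lemma 6.** *Let $C_0\ge1$, $|d|,|h|\le C_0$, $\tau\ge2C_0$ and $\mu=R/\tau\in[-1,1]$. Then*
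$$\Phi\Big(\frac{R+d}{\sqrt{\tau-h}}\Big)-\Phi\Big(\frac R{\sqrt\tau}\Big)=\frac{\varphi(R/\sqrt\tau)}{\sqrt\tau}\,G,$$
*where, with an implied constant depending only on $C_0$,*
$$G=d-\frac\mu2(d^2-h)+\frac16\Big(\mu^2-\frac1\tau\Big)(d^3-3dh)+O\big((|\mu|+\tau^{-1/2})^3\big).$$

*Proof.* Let $f=\Phi(R/\sqrt\tau)$ and $\omega=|\mu|+\tau^{-1/2}$. Then
$$f_\tau=\tfrac12f_{RR},\qquad f_{RR}=-\mu f_R,\qquad f_{RRR}=(\mu^2-1/\tau)f_R,\qquad \partial_R^{\,i+1}f=O(\omega^if_R).$$
On the segment from $(\tau,R)$ to $(\tau-h,R+d)$, both $f_R$ and $\omega$ change by bounded factors. Apply Taylor's formula of order three and convert $\tau$-derivatives into $R$-derivatives. Every term not displayed contains at least four $R$-derivatives. ∎

**Lemma 7.** *For each $C_0\ge1$ there are $K$ and $K_0\ge2C_0$ with the following property. Put*
$$f^\pm(\tau,w)=\Phi\left(\frac{w\pm\min\{Kw^2/\tau,\ |w|/2\}\pm2K\log\tau}{\sqrt\tau}\right).$$
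*Let $L\ge1$, $\tau\ge K_0L$ and $w\in\mathbb R$. Let $d,h$ be tables bounded by $C_0$, such that either $h\ge1/C_0$ in all entries or $d^2\ge1/C_0$ in all entries.*

*(i) If $\operatorname{val}(d-\frac\mu2(d^2-h))\ge-C_0\mu^2$ for all $|\mu|\le1$, then*
$$\operatorname{val}f^-(\tau-h,w+d)\ge f^-(\tau,w)-e^{-L}.$$

*(ii) If $\operatorname{val}(d-\frac\mu2(d^2-h))\le C_0\mu^2$ for all $|\mu|\le1$, then*
$$\operatorname{val}f^+(\tau-h,w+d)\le f^+(\tau,w)+e^{-L}.$$

*Proof.* Since $1-f^+(\tau,w)=f^-(\tau,-w)$, exchanging the players reduces (ii) to (i). We choose $K$ first and $K_0$ afterwards. The notation $o(\cdot)$ refers to $K_0\to\infty$ with $K$ fixed.

Suppose $|w|\ge4\sqrt{L\tau}$. For large $K_0$, the arguments of $\Phi$ before and after the step have the same sign and absolute value at least $\sqrt{2L}$. The claim follows.

Otherwise put $\bar w=w/\tau$ and $\omega=|\bar w|+\tau^{-1/2}\le5/\sqrt{K_0}$. Before and after the step, the minimum in $f^-$ is attained by its first entry. The numerator $R$ therefore has increment
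$$\lambda d-\frac K\tau d^2+\Big(\frac{2K}\tau-K\bar w^2\Big)h+o(\omega^2),\qquad\lambda=1-2K\bar w .$$
Also $\mu=R/\tau=\bar w+o(\omega)$. Lemma 6 gives
$$G=\lambda d+\alpha_1d^2+\alpha_2h+O(\omega^2),\qquad \alpha_1=-\frac{\mu\lambda^2}2-\frac K\tau,\quad \alpha_2=\frac\mu2+\frac{2K}\tau-K\bar w^2 .$$
For large $K_0$ the implied constant depends only on $C_0$. Moreover $\lambda\in[\frac12,2]$, $|\alpha_i|\le\omega$, and
$$\alpha_1+\alpha_2=K\bar w^2+K/\tau+o(\omega^2)\ge K\omega^2/3.$$

According to which positivity assumption holds, write $\alpha_1d^2+\alpha_2h$ as
$$\alpha_1(d^2-h)+(\alpha_1+\alpha_2)h\qquad\text{or}\qquad-\alpha_2(d^2-h)+(\alpha_1+\alpha_2)d^2 .$$
The hypothesis of (i) now gives $\operatorname{val}G\ge K\omega^2/(3C_0)-O(\omega^2)$. This is nonnegative for large $K$. ∎

### 4.1 Proof of Theorem 2, parts (a) and (c)

For $V>0$ the proof rests on two propositions. We state them for general starting positions, because part (b) needs that form. In both, $m$ is large and $\log m\le L\le\sqrt m$.

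**Proposition 1.** *Let $V>0$ and $\|z\|\le m^{2/3}$. From position $z$ with $m$ stages left, Alice has a strategy with the following two properties, whatever Bob does. The probability of losing some state of $\mathcal C\setminus\{s_*\}$ is at most $e^{-L}$. The probability of losing no state of $\mathcal C$ is at least*
$$\Phi\left(\frac{q^*\cdot z-C(L+\|z\|^2/m)}{\sqrt{Vm}}\right)-2me^{-L}.$$

**Proposition 2.** *Let $V>0$, and let $z\in\mathbb R^T$ satisfy $|z|\le m^{2/3}$. Take $q=q^*$, or, under the hypotheses of part (b), any $q\in\Delta(T)$ with $|q-q^*|\le m^{-1/3}$. Put $W=q\cdot z+mu(q)$. From position $z$ with $m$ stages left, Bob can hold the probability that no state of $T$ is lost to at most*
$$\Phi\left(\frac{W+C\big(L+|W|\,(|z|/m+|q-q^*|)\big)}{\sqrt{Vm}}\right)+2me^{-L}.$$

*Proof of Proposition 1.* A score table satisfies $d^2=\xi^2+O(|q-q^*|)$. So (8) gives
$$\operatorname{val}\big(d-\tfrac\mu2(d^2-V)\big)\ge c|q-q^*|^2-C|\mu||q-q^*|-C\mu^2\ge-C'\mu^2 .$$
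Thus Lemma 7(i) applies with $h=V$, uniformly in $q$.

With $j$ stages left, put $\tau=Vj+K_0L$ and $w=W-K_2L$, where $W$ is as in Lemma 5. Alice plays optimally in the table $f^-(\tau-V,w+d)$. She *gives up* the first time that
$$w\le-\delta j/2-K_1L,$$
where $j=0$ is allowed. After giving up she follows Lemma 3 for $\mathcal C\setminus\{s_*\}$. We choose $K_1$ large and then $K_2$ large. For large $m$, (10) shows that she does not give up at the start.

The increments of $w$ are bounded. So at the moment she gives up, Lemma 5 yields
$$\min_{s\in\mathcal C}z_s+\delta j\ge(K_2-K_1)L-C\log m .$$
By Lemma 3, she then loses a state other than $s_*$ with probability at most $e^{-L}$. If she never gives up, Lemma 5 at $j=0$ shows that no state of $\mathcal C$ is lost.

Take $K_1$ with $\delta K_1\ge2V$ and $K_1^2\ge2K_0$. When she gives up, we then have $w\le-\sqrt{2L\tau}$ and hence $f^-(\tau,w)\le e^{-L}$. By optional stopping, the probability that she never gives up is at least the initial value of $f^-$ minus $(m+1)e^{-L}$.

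Initially $w=q^*\cdot z+O(L+\|z\|^2/m)$ by (10), and $\tau=Vm+O(L)$. Substituting these into $f^-$ gives the stated bound. ∎

*Proof of Proposition 2.* Let $d=g_q-u(q)$. If $q=q^*$, let $V'=V$ and take $\eta$ from Lemma 4. Otherwise let $\eta=0$, and let $V'=V+O(|q-q^*|)$ be the expectation of $d^2$ under the optimal strategies of $g_q$.

In both cases Lemma 7(ii) applies with $h=V'+g_\eta$. The bound on the value is (9) in the first case, and follows from the analyticity of $\operatorname{val}$ near $\xi$ in the second. The entries of $d^2$ are bounded away from zero by (R2).

With $j$ stages left and current position $z$, put
$$w=q\cdot z+ju(q)+K_2L,\qquad\tau=V'j-\eta\cdot z+K_0L .$$
Their increments are $d$ and $-h$. Bob plays optimally in the table $f^+(\tau-h,w+d)$ until $j=0$ or $\tau<K_0L$. At that time $\tau\ge1$, so $f^+\ge\Phi(w/\sqrt\tau)$.

We claim that, for large $K_2$, he can from then on hold the probability that no state of $T$ is lost to at most $f^++e^{-L}$.

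Suppose that $j=0$ and no state of $T$ is lost. Then $z\ge0$, so $w\ge K_2L$ and $|\eta\cdot z|\le Cw$. For $K_2\ge K_0$ this gives $\tau\le(C+1)w$. Hence $w/\sqrt\tau\ge\sqrt{2L}$ for large $K_2$, and $f^+\ge1-e^{-L}$.

Suppose that $\tau<K_0L$. Then $q=q^*$ and $\eta\cdot z>Vj$. Fix a small $\lambda>0$ and put $q'=q^*-\lambda\eta\in\Delta(T)$. By (9) with $\mu=-2\lambda$, and by (R2),
$$u(q')\le\lambda\big(V-\min_{a,b}\xi(a,b)^2\big)+4C\lambda^2<\lambda V .$$
If Bob plays optimally in $g_{q'}$, the process $q'\cdot z+\lambda Vj$ has bounded increments and uniformly negative drift. So $\exp(\theta'(q'\cdot z+\lambda Vj))$ is a supermartingale for a fixed small $\theta'>0$.

The current value of $q'\cdot z+\lambda Vj$ is below $q^*\cdot z=w-K_2L$. The probability that no state of $T$ is lost is therefore at most $e^{\theta'(w-K_2L)}$. If this exceeds $e^{-L}$, then $w\ge(K_2-1/\theta')L$, and again $f^+\ge1-e^{-L}$ for large $K_2$. This proves the claim.

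By optional stopping, the overall probability is at most the initial value of $f^+$ plus $(m+1)e^{-L}$. Initially
$$w=W+K_2L,\qquad \tau=Vm\,\big(1+O((L+|z|)/m+|q-q^*|)\big),$$
and $|W|\le|z|+Cm|q-q^*|$. The stated bound follows. ∎

*Proof of (a).* First let $V>0$. Apply both propositions with $m=n$, $z=-t\mathbf 1$, $q=q^*$ and $L=2\log n$. By (6) and (7), uniformly for $t/\sqrt n$ in a bounded set,
$$\operatorname{err}_n(t/n)=p_*\Phi\big(t/\sqrt{Vn}\big)+O(\log n/\sqrt n).$$
Since $\operatorname{err}_n$ is nondecreasing and $\Phi'>0$, inverting this relation gives (a).

Now let $V=0$. A score table satisfies $d^2\le2\xi^2+C|q-q^*|^2$. By the last assertion of Lemma 4, for a fixed small $\lambda>0$,
$$\operatorname{val}(d-\lambda d^2)\ge0,\qquad\operatorname{val}(\xi+\lambda\xi^2)\le0.$$
Recall that $e^x\le1+x+x^2$ for $|x|\le1$. So Alice can make $e^{-\lambda W}$ a supermartingale, with $W$ as in Lemma 5, and Bob can make $e^{\lambda q^*\cdot z}$ one. Both $W$ and $q^*\cdot z$ start at $-t$.

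Thus (6) holds with $\pi_1=\pi_2=e^{\lambda(t+C\log n)}$, and (7) holds with $\pi=1-e^{-\lambda t}$. It follows that $-O(\log n)\le nv_n(\epsilon)\le O(1)$. ∎

*Proof of (c).* Alice uses Lemma 3 from the start and disregards $s_*$. This gives $\operatorname{err}_n(\delta/2)\le p_*+|\mathcal S|e^{-\theta\delta n/2}$. ∎

### 4.2 Proof of Theorem 2, part (b)

Assume the hypotheses of (b). By (6), (7) and inversion, it suffices to prove the next two propositions. In both, play starts from $-t\mathbf 1$ with $n$ stages left, and the estimates are uniform for $t/\sqrt n$ in a bounded set. Put
$$\pi_n(t)=\Phi\big((t-\kappa\log n)/\sqrt{Vn}\big).$$

**Proposition 3.** *Alice has a strategy under which, whatever Bob does, some state of $\mathcal C$ is lost with probability at most $\pi_n(t)+O(n^{-1/2})$, and some state of $\mathcal C\setminus\{s_*\}$ is lost with probability $O(n^{-1/2})$.*

**Proposition 4.** *Bob can force the loss of some state of $T$ with probability at least $\pi_n(t)-O(n^{-1/2})$.*

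We construct an accurate subsolution and supersolution on a region slightly wider than $\sqrt m$, where $m$ is the number of stages left. On leaving this region, the players switch to Propositions 1 and 2.

First note that
$$\langle\xi\rangle=\langle\psi_s\rangle=\langle\xi\psi_s\rangle=0,\qquad\text{and}\qquad\langle g_s\rangle>0\ \text{ for }s\in\mathcal C\setminus T.\tag{11}$$
Only the strict inequality needs an argument. If $\langle g_s\rangle=0$, then by (3), moving mass $\lambda$ from $q^*$ to $s$ raises $u$ by only $O(\lambda^2)$. Subtracting any positive constant from $g_s$ would then lower $v^*$. But by (R1), $v^*$ is locally independent of $g_s$.

We replace the coordinates $(z_s)_{s\in T}$ by
$$w=q^*\cdot z,\qquad r_s=z_s-z_{s_*}-\rho_sw\quad(s\in T\setminus\{s_*\}).$$
This change is invertible, and the increments of $w$ and $r$ are $\xi$ and $\psi$. Define the quadratic form
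$$Q(w,r)=\nu w^2+\frac{w\,k^\top H^{-1}r}{2V}-\frac12r^\top H^{-1}r,\qquad \nu=\frac{\langle\xi^3\rangle}{6V^2}+\frac{[\xi^2,\xi^2]-k^\top H^{-1}k}{8V^2}.$$

An informed Bob could choose columns of low variance, to keep the outcome in doubt until it is too late for Alice to give up on $s_*$. To guard against this, she keeps a counter $\ell$, initially $0$. With $m$ stages left it is updated by
$$\ell'=\frac{m-1}m\,\ell+\chi(b),\qquad\chi(b)=V-\operatorname{Var}_{a\sim x^*}\xi(a,b).$$
Here and below a prime denotes the value after one stage. Note that $\langle\chi\rangle=0$.

Let $Y=(w,r,(z_s)_{s\in\mathcal C\setminus T},\ell)$, and put
$$\Lambda^+(Y)=w^8+|r|^2,\qquad \Lambda^-(Y)=\Big(w^2+|r|^2+\sum_{s\in\mathcal C\setminus T}\min(z_s,0)^2\Big)^4+\ell^2 .$$
The upper sign is used for Bob and the lower sign for Alice. Fix $\gamma=1/100$ and a large integer $m_1$. For either sign write $\Lambda=\Lambda^\pm(Y/\sqrt m)$, and define
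$$U=m^{-\gamma}\Lambda+m_1^{7\gamma}(2-m^{-\gamma}),\qquad R=w+\frac{Q(w,r)}m+\kappa\log m\pm U,\qquad\Psi^\pm=\Phi\Big(\frac R{\sqrt{Vm}}\Big).$$

A point $(m,Y)$ is *interior* if $m>m_1$ and $\Lambda\le m^{8\gamma}$. The constants in our estimates at interior points, and at the first non-interior point of a play, do not depend on $m_1$.

**Lemma 8.** *If $m_1$ is large, then at the respective interior points*
$$\operatorname{val}\big((\Psi^-)'\big)\ge\Psi^-,\qquad \operatorname{val}\big((\Psi^+)'\big)\le\Psi^+ .$$

*Proof.* Put $\omega=m^{-1/2+8\gamma}$, so that $\omega^3\le m^{-5/4}$. Put $(\bar w,\bar r)=(w,r)/m=O(\omega)$. In this proof $Q$ and its derivatives $Q_w,Q_r$ are evaluated at $(\bar w,\bar r)$ unless other arguments are shown.

*Step 1: the increments.* We have $R'-R=\xi+F$, where $F=F_0\pm D$, $D=U'-U$, and
$$F_0=Q_w\xi+Q_r\cdot\psi+Q+\frac{Q(\xi,\psi)-\kappa}m+O(\omega^3).$$

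Near $Y/\sqrt m$, the gradient of $\Lambda^\pm$ has size $O(1+\Lambda^{7/8})$ and Lipschitz constant $O(1+\Lambda^{3/4})$. A coordinate $z_s$ with $s\notin T$ that is positive before and after the stage contributes nothing and can be ignored. Taylor's formula therefore gives
$$D=\nabla U\cdot\Big(Y'-Y+\frac Y{2m}\Big)+m^{-1-\gamma}\Big(\gamma\Lambda-\gamma m_1^{7\gamma}+O(1+\Lambda^{3/4})\Big),\tag{12}$$
where $\nabla U=O(\omega)$ is the gradient in $Y$. In particular $F=O(\omega)$ and $D=\nabla U\cdot(Y'-Y)+O(\omega^2)$.

Apply Lemma 6 with $\tau=Vm$ and $h=V$. Here $\mu=\bar w/V+O(\omega^2)$. The increment of $\Psi^\pm$ is a positive multiple of
$$G=\xi+F-\frac\mu2(\xi^2-V)-\frac{\bar w}V\xi F+\frac16\Big(\frac{\bar w^2}{V^2}-\frac1{Vm}\Big)(\xi^3-3V\xi)+O(\omega^3).$$
By (3), (4) and $\langle\xi^2-V\rangle=0$,
$$\operatorname{val}G=\langle F\rangle-\frac{\bar w}V\langle\xi F\rangle+\frac{\langle\xi^3\rangle}6\Big(\frac{\bar w^2}{V^2}-\frac1{Vm}\Big)+\frac12\Big[F-\frac{\bar w\xi^2}{2V},\,F-\frac{\bar w\xi^2}{2V}\Big]+O(\omega^3).\tag{13}$$

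*Step 2: the terms without $D$ cancel.* Let $E=Q_r\cdot\psi-\bar w\xi^2/(2V)$. Since $Q_r=H^{-1}(\bar wk/(2V)-\bar r)$,
$$\frac12[E,E]=\frac12\bar r^\top H^{-1}\bar r+\frac{[\xi^2,\xi^2]-k^\top H^{-1}k}{8V^2}\,\bar w^2 .$$
Also $Q-\bar wQ_w=-\nu\bar w^2-\frac12\bar r^\top H^{-1}\bar r$.

By (4) and (11), the right side of (13) with $F=F_0$ equals, up to $O(\omega^3)$,
$$\Big(Q-\bar wQ_w+\frac{\langle\xi^3\rangle}{6V^2}\bar w^2+\frac12[E,E]\Big)+\frac1m\Big(\nu V-\frac12\operatorname{tr}(H^{-1}\Sigma)-\kappa-\frac{\langle\xi^3\rangle}{6V}\Big).$$
The first bracket vanishes by the choice of $\nu$, and the second by (5). Hence
$$\mp\operatorname{val}G=-\mathcal L(D)\mp\tfrac12[D,D]+O(\omega^3),\qquad \mathcal L(D):=\langle D\rangle-\frac{\bar w}V\langle\xi D\rangle+[E,D].\tag{14}$$

*Step 3: the linear term.* The linear functional $\mathcal L$ is uniformly bounded, and
$$\mathcal L(1)=1,\qquad\mathcal L(\xi)=-\frac wm,\qquad\mathcal L(\psi)=-\frac rm,\qquad\mathcal L(\ell'-\ell)=-\frac\ell m+O(|\bar w|+|\bar r|).$$
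The last error matters only for the lower sign. Its product with $\partial_\ell U$ is $O(m^{-1-\gamma}\Lambda^{5/8})$.

For $s\in\mathcal C\setminus T$ put $U_s=\partial U/\partial z_s\le0$. If $U_s\ne0$, then $|z_s|/m=O(\omega)$. So (11) gives $\mathcal L(g_s)\ge-z_s/m+c_1$ for a constant $c_1>0$.

By homogeneity of the summands of $\Lambda^\pm$, we have $\nabla U\cdot Y\ge2m^{-\gamma}\Lambda$. Applying $\mathcal L$ to (12) now gives
$$-\mathcal L(D)\ge c_1\sum_s|U_s|+m^{-1-\gamma}\Big((1-\gamma)\Lambda+\gamma m_1^{7\gamma}-C(1+\Lambda^{3/4})\Big).$$

*Step 4: the quadratic term.* By (4), the multiple of $\xi$ in $D$ does not contribute to $[D,D]$. For the upper sign,
$$[D,D]\le C|\nabla_rU|^2+O(\omega^3)\le Cm^{-1-2\gamma}\Lambda+O(\omega^3).$$
For the lower sign, we use the positive definiteness of $H$ to complete the square in $\nabla_rU$. This gives
$$[D,D]\ge-C(\partial_\ell U)^2-C\sum_sU_s^2-O(\omega^3).$$
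Here $(\partial_\ell U)^2\le4m^{-1-2\gamma}\Lambda$, and $CU_s^2\le c_1|U_s|$ for large $m_1$.

For both signs, (14) therefore yields
$$\mp\operatorname{val}G\ge m^{-1-\gamma}\Big((1-\gamma-Cm^{-\gamma})\Lambda+\gamma m_1^{7\gamma}-C(1+\Lambda^{3/4})\Big).$$
For large $m_1$, the right side is nonnegative for every $\Lambda\ge0$. ∎

We fix $m_1$ large enough for Lemma 8 and for the comparisons below. At the initial point $Y=O(\sqrt n)$. So for large $n$ this point is interior, $R=-t+\kappa\log n+O(1)$, and
$$\Psi^\pm=1-\pi_n(t)+O(n^{-1/2}).\tag{15}$$

Call the first non-interior point of the play the *exit*. The increments of $Y$ are bounded, so at the exit
$$\Lambda\le2m^{8\gamma},\qquad m^{7\gamma}\le U\le4m^{7\gamma},\qquad |w|+|R|=O(m^{1/2+\gamma}).\tag{16}$$
At the exit we apply Proposition 1 or 2 with $L=m^{3\gamma}$. The arguments of $\Phi$ there are $O(m^\gamma)$, so the normal density at them is at least $e^{-Cm^{2\gamma}}$. Consequently, an additive error $O(me^{-L})$ can be absorbed by changing the numerator of the argument by $1$.

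*Proof of Proposition 3.* Until the exit, Alice plays the optimal mixed action $x$ of the table $(\Psi^-)'$. Since $G=\xi+O(\omega)$, we have $x=x^*+O(\omega)$.

She also discards any excess, as follows. Suppose that after Bob plays $b$ she subtracts a bounded amount $\lambda\ge0$ from every coordinate of her recorded position. Then column $b$ of $G$ becomes $\xi(\cdot,b)-\lambda+O(\omega)$. Its mean under $x$ is continuous in $\lambda$, is nonnegative at $\lambda=0$ by Lemma 8, and is negative when $\lambda$ is a large constant. She chooses $\lambda$ so that this mean is zero.

From here on $z$ denotes the recorded position, which never exceeds the true one. Up to the exit, $\Psi=\Psi^-$ is a martingale against every strategy of Bob, and
$$\Psi'-\Psi=\frac{\mathcal I(\Psi)}{\sqrt{Vm}}\Big(\xi(a,b)-\xi(x^*,b)+O(\omega)\Big),\qquad\mathcal I=\varphi\circ\Phi^{-1}.\tag{17}$$

At the exit $\|z\|=O(m^{1/2+\gamma})$, and she switches to Proposition 1. Her conditional probability of losing no state of $\mathcal C$ is at least $\Phi((w-Cm^{3\gamma})/\sqrt{Vm})$. This is at least $\Psi$, because $R\le w+Cm^{2\gamma}-m^{7\gamma}$ by (16). Optional stopping and (15) prove the first assertion.

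The probability of losing a state other than $s_*$ is at most $\mathbb E\,e^{-L}$, where $L=m^{3\gamma}$ is evaluated at the exit. It remains to bound this expectation.

We have $d^2\mathcal I/d\Psi^2=-1/\mathcal I$, and $\mathcal I$ varies by a factor $1+O(\omega)$ between $\Psi$ and $\Psi'$. So (17) gives, conditionally on the past and on Bob's action $b$,
$$\mathbb E\,\mathcal I(\Psi')=\mathcal I(\Psi)\Big(1-\frac{V-\chi(b)}{2Vm}+O(m^{-5/4})\Big).$$
The increment of $\ell/m$ is $\chi(b)/(m-1)$. It follows that
$$\Theta=\frac{\mathcal I(\Psi)}{\sqrt m}\exp\Big(-\frac{\ell}{2Vm}\Big)$$
satisfies $\mathbb E\,\Theta'\le(1+Cm^{-5/4})\,\Theta$ at each stage.

The product of these factors is bounded, and initially $\Theta\le n^{-1/2}$. Hence $\mathbb E\,\Theta\le Cn^{-1/2}$ at the exit. There $|\ell|\le m$, and (16) gives $\Theta\ge e^{-Cm^{2\gamma}}\ge e^{-L}$. We conclude that
$$\mathbb E\,e^{-L}=O(n^{-1/2}),\tag{18}$$
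which is the second assertion. ∎

*Proof of Proposition 4.* Until the exit, Bob plays optimally in the table $(\Psi^+)'$. By Lemma 8, this makes $\Psi^+$ a supermartingale.

At the exit $|r|=O(m^{1/2+4\gamma})$. Choose $q\in\Delta(T)$ with
$$(q_s-q_s^*)_{s\ne s_*}=-H^{-1}r/m .$$
Then $|q-q^*|=O(m^{-1/2+4\gamma})$. By (3) and (11),
$$q\cdot z+mu(q)=w-\frac{r^\top H^{-1}r}{2m}+O(m^{5\gamma})=R-U+O(m^{5\gamma}).$$
This quantity is $O(m^{1/2+\gamma})$, so the error in the numerator of Proposition 2 is also $O(m^{5\gamma})$.

Since $U\ge m^{7\gamma}$, Proposition 2 lets Bob hold the conditional probability that no state of $T$ is lost to at most $\Psi^+$. Optional stopping and (15) finish the proof. ∎

This completes the proof of Theorem 2.

## 5 An application

We return to the erasure channel from the introduction of [1]. All tables have entries in $\{0,1\}$. The $i$-th transmitted bit is delivered if $g_S(A_i,B_i)=1$ and is erased otherwise. Alice helps the transmission and Bob opposes it. They observe only their side information and each other's actions.

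The sender has one of $M$ equally likely messages, and has no feedback or state information. The sender and the receiver may share a random codebook, independent of the game. Let $M^*(n,\epsilon)$ be the largest $M$ for which some code of length $n$ and some strategy of Alice give error probability at most $\epsilon$ against every strategy of Bob.

**Theorem 3.** *Suppose that the game is regular, that $V>0$, and that each player has a unique optimal strategy in $g_{q^*}$. Then for $0<\epsilon<p_*$,*
$$\log_2M^*(n,\epsilon)=nv^*+\sqrt{nV}\,\Phi^{-1}(\epsilon/p_*)+\kappa\log n+O(1).$$

For example, adding $1$ to the tables in (1) gives a channel with
$$\log_2M^*(n,\epsilon)=\tfrac34n+\tfrac14\sqrt n\,\Phi^{-1}(\epsilon/p)-\tfrac18\log n+O(1),\qquad 0<\epsilon<p.$$
The memoryless erasure channel, in contrast, has no logarithmic term [11].

For the proof put $t=\log_2M-nv^*$. The final value of $z_S$ is then the number of delivered bits minus $\log_2M$. We show that, for $t=O(\sqrt n)$, the least error probability is $p_*\pi_n(t)+O(n^{-1/2})$.

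### 5.1 Converse

Given the state, the actions and the codebook, there are at most $2^{n\sigma_n}$ possible channel outputs. So decoding is correct with conditional probability at most $2^{z_S}$. If Bob ignores his side information, the error probability is therefore at least
$$p_*\Big(1-\mathbb E\min\big\{1,\,2^{\min_{s\in T}z_s}\big\}\Big).$$

Bob plays as in Proposition 4, except that at the exit he applies Proposition 2 to $z+2L\mathbf 1$. This changes the numerator by $O(L)$ and adds $2^{-2L}\le e^{-L}$ to the bound on the conditional expectation. Both changes are absorbed as before, so this expectation is at most $\Psi^+$.

By (15), the error probability is at least $p_*\pi_n(t)-O(n^{-1/2})$. The displayed bound is nondecreasing in $M$, so it also excludes all larger codes.

### 5.2 Achievability

Use independent uniform codewords. Given the state and the actions, some wrong codeword agrees with the delivered bits with probability at most $2^{-z_S}$.

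Alice plays as in Proposition 3, except that at the exit she applies Proposition 1 to $z-2L\mathbf 1$. The shift is again absorbed by $U$. Every state that is not lost in the shifted play ends with $z_s\ge2L$, so its conditional decoding error is at most $e^{-L}$. By (18), this adds $O(n^{-1/2})$ to the error probability.

In the other cells she uses Lemma 3 with the position lowered by $\delta n/2$, which makes the error there exponentially small. The total error probability is thus at most $p_*\pi_n(t)+O(n^{-1/2})$. Inverting the two bounds proves Theorem 3. ∎
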